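# Sharp Edge Asymptotics for the L²-TV Regularized Model of Gaussian and Band-Limited Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model with the penalty $\frac\beta2\|u\|_{L^2}^2+\alpha\|Du\|$ is studied on the unit cube for Gaussian blurs and spectral truncations. An effective bandwidth $n$ is attached to the operator and to $\alpha$. Suppose that $n\to\infty$, $\beta=O(\alpha)$ and the noise level is $o(\sqrt\alpha)$. Then, for every exact solution in $L^2\cap BV$, the squared $L^2$ error is asymptotically at least $\beta/(12\alpha n^2)$ times an explicitly weighted integral of the cubed jump height. This bound is attained if the solution is piecewise constant with smooth interior interfaces, $\alpha/\beta$ grows at most polynomially in $n$, and the noise is sufficiently small. Each edge is then replaced by a linear ramp of explicit slope. For such solutions and the Gaussian integral operator, the best worst-case error at noise level $\delta$ with a fixed ratio $\alpha/\beta$ is asymptotic to an explicit multiple of $\ln\ln(1/\delta)/\ln(1/\delta)$. In contrast, the choice $\alpha=\delta$, $\beta=\delta^{3/2}$ recovers one-dimensional step functions and characteristic functions of interior balls with error $O(\delta^{1/4})$.

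**Keywords:** Linear inverse problem, Total variation, Gaussian blur, Bernstein's inequality, Edge profile, Error estimate.

## 1 Introduction

Let $\Omega=(0,1)^d$ with $d\ge1$, and let $A$ be a bounded linear operator on $L^2(\Omega)$. We are concerned with recovering $u_0\in\mathcal X:=L^2(\Omega)\cap BV(\Omega)$ from data $g$ satisfying

$$\|g-Au_0\|_2\le\delta.\tag{1.1}$$

The reconstruction $u^*$ is the unique minimizer of

$$E(u):=\frac12\|Au-g\|_2^2+\frac\beta2\|u\|_2^2+\alpha\|Du\|,\qquad\alpha,\beta>0,\tag{1.2}$$

where $\|Du\|$ is the total variation (TV) of $u$ in $\Omega$. We write $\lambda:=\alpha/\beta$.

Chavent and Kunisch [7] analyzed this model and estimated its error for $\alpha=\beta$. Tian and Yuan [16] exploited its strong convexity to accelerate a primal-dual scheme. Under a source condition, they also proved for general $\lambda$ that

$$\|u^*-u_0\|_2^2\le c(\delta+\beta)^2/\beta.\tag{1.3}$$

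Their experiments recover a step function and the characteristic function of a disc from the Gaussian integral operator

$$Au(x)=(2\pi\eta^2)^{-d/2}\int_\Omega \mathrm e^{-|x-y|^2/(2\eta^2)}u(y)\,\mathrm dy,\qquad\eta>0,\tag{1.4}$$

and they recommend taking $\alpha$ and $\beta$ of the same scale.

The recovery of edges has been studied in detail for $\beta=0$. Source conditions give rates for Bregman distances [3] and Hausdorff convergence of level sets [12]. Under a nondegenerate source condition, piecewise constant images have piecewise constant reconstructions [8]. Algebraic $L^1$ rates for anisotropic TV and truncated Fourier data are proved in [10].

For $\beta>0$, however, $u^*$ is the TV denoising of the function $A^*(g-Au^*)/\beta$, which is smooth in the case (1.4). Denoising creates no jumps [5, 15], so $u^*$ has none. This raises a question about the model (1.2): *what takes the place of an edge, and how much error does it cause?*

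We answer it in terms of a bandwidth $n$ and a weight $\rho$. For the operator (1.4), they are

$$n=\frac{\ln(1/\alpha)}{2\ln\ln(1/\alpha)},\qquad\rho(x,\nu)=\sum_{i=1}^d|\nu_i|\sqrt{x_i(1-x_i)}.\tag{1.5}$$

For the Gaussian blur with reflecting boundary, $n=\sqrt{\ln(1/\alpha)}/\eta$ and $\rho=1$. Let $J_0$ be the jump set of $u_0$, with unit normal $\nu$ and jump height $[u_0]>0$, and set

$$\mathcal I(u_0):=\frac1{12}\int_{J_0}[u_0]^3\rho(x,\nu)^2\,\mathrm d\mathcal H^{d-1}.\tag{1.6}$$

Theorem 4.1 states that, for every $u_0\in\mathcal X$,

$$\|u^*-u_0\|_2^2\ge\frac{\beta}{\alpha n^2}\big(\mathcal I(u_0)+o(1)\big)\tag{1.7}$$

whenever $n\to\infty$, $\beta=O(\alpha)$ and $\delta^2/\alpha\to0$. Theorem 5.1 gives equality for piecewise constant $u_0$ with smooth interior interfaces, provided also that $\lambda$ grows at most polynomially in $n$ and $\lambda n\delta/\sqrt\alpha\to0$. In that case, to leading order in $L^2$, each edge becomes a linear ramp of slope $\lambda n^2/\rho^2$, whatever its height.

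In particular, for the operator (1.4) and fixed $\lambda$, the estimate (1.3) holds for no $u_0$ with $\mathcal H^{d-1}(J_0)>0$. On the two test problems of [16], the best rate with a fixed ratio is exactly of order $\ln\ln(1/\delta)/\ln(1/\delta)$ (Theorem 5.2). The quadratic term is responsible for this, since $\beta=\alpha^{3/2}$ gives the rate $\delta^{1/4}$ on the same problems (Theorem 5.3). We are not aware of earlier exact asymptotics, or of a bound like (1.7), for the model (1.2).

Section 2 collects some tools, and Section 3 defines and computes the bandwidth. The lower bound is proved in Section 4, and the exact asymptotics and their consequences in Section 5. Section 6 evaluates the results on examples, and Section 7 concludes.

## 2 Preliminary

We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Norms in $C^k$ are taken over $\bar\Omega$. The traces of $u_0$ on $J_0$ are $u^-<u^+$, and $\nu$ points to the side of $u^+$; see [1].

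Regard $\mathrm{TV}(v)=\|Dv\|$ as a convex functional on $L^2(\Omega)$. Then $\xi\in\partial\mathrm{TV}(u)$ if and only if

$$(\xi,v)\le\|Dv\|\quad\forall\,v\in\mathcal X,\qquad(\xi,u)=\|Du\|.\tag{2.1}$$

The optimality condition of (1.2) is

$$\xi^*:=F-u^*/\lambda\in\partial\mathrm{TV}(u^*),\qquad F:=A^*(g-Au^*)/\alpha.\tag{2.2}$$

The first two lemmas are known in substance; for the first, see, e.g., [13].

**Lemma 2.1.** *If $F\in H^1(\Omega)$, then $u^*\in H^1(\Omega)$ and $\|\nabla u^*\|_2\le\lambda\|\nabla F\|_2$.*

*Proof.* By (2.2), $u^*$ minimizes $\frac12\|u-\lambda F\|_2^2+\lambda\|Du\|$. Extend $F$ evenly and 2-periodically in each variable. The minimizer of the corresponding problem on the torus is even in each variable, by uniqueness. Even extension multiplies the functional by $2^d$, so this minimizer is the extension of $u^*$. On the torus, the proximal map is nonexpansive in $L^2$ and commutes with translations. Taking difference quotients proves the claim. □

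**Lemma 2.2.** *Let $\Psi\in C^1(\mathbb R)$ with $0\le\Psi'\le L$, and let $u\in\mathcal X$. Then $\partial\mathrm{TV}(u)\subset\partial\mathrm{TV}(\Psi(u))$. If $u_k\to u$ in $L^2$ and $\|Du_k\|\to\|Du\|$, then $|D\Psi(u_k)|$ converges weakly\* to $|D\Psi(u)|$.*

*Proof.* For every $v\in\mathcal X$, the coarea formula gives

$$\|D\Psi(v)\|+\|D(Lv-\Psi(v))\|=L\|Dv\|.$$

The first assertion follows from this and (2.1). Both terms on the left are lower semicontinuous, so $\|D\Psi(u_k)\|\to\|D\Psi(u)\|$. The second assertion follows by [1, Proposition 3.15]. □

The third lemma is a version of (1.3) with an approximate source condition, in the spirit of [9].

**Lemma 2.3.** *Let $\xi\in\partial\mathrm{TV}(u_0)$, $w\in L^2(\Omega)$ and $z=u_0+\lambda\xi-A^*w$. Then $e:=u^*-u_0$ satisfies*

$$\|e\|_2^2+\|e+z\|_2^2\le\|z\|_2^2+\frac{(\delta+\beta\|w\|_2)^2}{2\beta}.\tag{2.3}$$

*Proof.* From (2.2) and $(\xi^*-\xi,e)\ge0$, we get

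$$\begin{aligned}0&\ge(Au^*-g,Ae)+\beta(u^*,e)+\alpha(\xi,e)\\&\ge\|Ae\|_2^2-(\delta+\beta\|w\|_2)\|Ae\|_2+\beta\|e\|_2^2+\beta(z,e).\end{aligned}$$

Hence $\|e\|_2^2+(z,e)\le(\delta+\beta\|w\|_2)^2/(4\beta)$, which is (2.3). □

## 3 The Bandwidth of a Smoothing Operator

We use coordinates $\theta\in Q=(0,\pi)^d$ with $x_i=\phi(\theta_i)$, and a norm $|\cdot|_*$ on $\mathbb R^d$. Two cases are considered:

- **(P)** $\phi(t)=\sin^2(t/2)$ and $|m|_*=\sum_i|m_i|$;
- **(T)** $\phi(t)=t/\pi$ and $|m|_*=\pi|m|$.

In both cases, let

$$\Pi_n:=\operatorname{span}\Big\{\prod_i\cos(m_i\theta_i):m\in\mathbb N_0^d,\ |m|_*\le n\Big\},\qquad\rho(x,\nu):=\big|(\phi'(\theta_i)\nu_i)_{i=1}^d\big|_*.$$

In case (P), $\Pi_n$ consists of the polynomials in $x$ of total degree at most $n$, and $\rho$ is given by (1.5). In case (T), $\Pi_n$ consists of the cosine sums with frequencies at most $n$, and $\rho(x,\nu)=|\nu|$. Expanding in the Legendre or cosine basis gives the inverse estimate

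$$\|f\|_{C^1}\le Cn^C\|f\|_2,\qquad f\in\Pi_n,\ n\ge1.\tag{3.1}$$

From now on, $u_0$ is fixed and limits are taken along a sequence of problems $(A,g,\alpha,\beta,\delta)$ satisfying (1.1). The index of the sequence is suppressed. Constants do not depend on it, and estimates are meant for large indices. The symbol $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$.

**Definition 3.1.** *A sequence $n\to\infty$ is a bandwidth of $(A,\alpha)$ if, for every $\varepsilon\in(0,1)$, there is a sequence $\omega=O(n^{-\infty})$ with the following properties.*

*(B1) For each $w\in L^2(\Omega)$, there is $f\in\Pi_{(1+\varepsilon)n}$ with $\|A^*w-f\|_{C^1}\le\omega(\sqrt\alpha\|w\|_2+\|A^*w\|_2)$.*

*(B2) For each $f\in\Pi_{(1-\varepsilon)n}$, there is $w\in L^2(\Omega)$ with $\|A^*w-f\|_2+\sqrt\alpha\|w\|_2\le\omega\|f\|_2$.*

**Theorem 3.1.** *Fix $\eta>0$. In each of the following situations, $n$ is a bandwidth.*

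1. *Case (P), $A$ is the operator (1.4), $\alpha\to0$, and $n$ is given by (1.5).*
2. *Case (T), $A=\exp(\eta^2\Delta/2)$ with the Neumann Laplacian $\Delta$, $\alpha\to0$, and $n=\sqrt{\ln(1/\alpha)}/\eta$.*
3. *Either case, $A$ is the orthogonal projection onto $\Pi_n$, $n\to\infty$, and $\alpha=O(n^{-\infty})$.*

*Proof.* All three operators are self-adjoint. In (3), take $f=Aw$ for (B1) and $w=f$ for (B2). In (2), $A$ multiplies the $m$-th cosine coefficient by $\sqrt\alpha\exp(-\eta^2(|m|_*^2-n^2)/2)$. Thus (B1) follows by truncating the series of $Aw$, and (B2) by taking $w=A^{-1}f$.

For (1), put $\gamma(x)=\mathrm e^{-|x|^2/(2\eta^2)}$, so that the kernel is $c_\eta\gamma(x)\gamma(y)\mathrm e^{x\cdot y/\eta^2}$. Taylor expansion of the last factor gives, for $k\ge1$,

$$\|Aw-\gamma P_kw\|_{C^1}\le\frac{C^k}{k!}\|w\|_2,\qquad P_kw:=\sum_{|m|_*\le k}\frac{x^m}{m!\,\eta^{2|m|_*}}\int_\Omega y^mc_\eta\gamma w\,\mathrm dy.\tag{3.2}$$

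If $k=\lfloor tn\rfloor$ with $t>0$ fixed, Stirling's formula yields $C^{\pm k}k!=\alpha^{-t/2+o(1)}$. Every positive power of $\alpha$ is $O(n^{-\infty})$. Moreover, the Taylor polynomials $R^\pm$ of $\gamma^{\pm1}$ of degree $\lfloor\varepsilon n/2\rfloor$ satisfy $\|R^\pm-\gamma^{\pm1}\|_{C^1}=O(n^{-\infty})$.

For (B1), take $t=1+\varepsilon/2$ and $f=R^+P_kw$. The bound in (3.2) is then $O(n^{-\infty})\sqrt\alpha\|w\|_2$. Hence $\|P_kw\|_2\le C(\|Aw\|_2+\sqrt\alpha\|w\|_2)$, and (3.1) gives the required bound on $(\gamma-R^+)P_kw$.

For (B2), take $t=1-\varepsilon/2$ and write $R^-f=\sum_mc_mx^m\in\Pi_k$. Let $L_m$ be the orthonormal tensor Legendre polynomials on $\Omega$. The absolute values of the monomial coefficients of $L_m$ sum to at most $C^{|m|_*}$, so $\sum_m|c_m|\le C^k\|f\|_2$. Define a linear functional $\mathcal L$ on polynomials, and then $w$, by

$$\mathcal L(y^m)=m!\,\eta^{2|m|_*}c_m,\qquad c_\eta\gamma w=\sum_{|m|_*\le2k}\mathcal L(L_m)L_m.$$

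Then $P_{2k}w=R^-f$ and $\|w\|_2\le C^kk!\|f\|_2$, so $\sqrt\alpha\|w\|_2=O(n^{-\infty})\|f\|_2$. Finally, (3.2) with $2k$ in place of $k$ gives

$$\|Aw-f\|_2\le\Big(\frac{C^kk!}{(2k)!}+\|\gamma R^--1\|_\infty\Big)\|f\|_2=O(n^{-\infty})\|f\|_2.\qquad\square$$

## 4 A Lower Bound for the Error

In this section, we first bound the steepness of $u^*$ and then show that this forces an error at every jump of $u_0$.

### 4.1 A Bernstein-Type Inequality

Call $\ell\in\mathbb R^d\setminus\{0\}$ admissible if $|\ell\cdot m|\le|m|_*$ for all $m\in\mathbb R^d$. For such $\ell$, let

$$X:=\ell\cdot\nabla_\theta=\sum_i\ell_i\phi'(\theta_i)\partial_{x_i},$$

viewed also as a smooth vector field on $\Omega$. By duality of norms,

$$\sup_{\ell\text{ admissible}}|X(x)\cdot\nu|=\rho(x,\nu).\tag{4.1}$$

**Lemma 4.1.** *Let $N\to\infty$, and let $f\in\Pi_N$ be a sequence with*

$$|(f,z)|\le\|Dz\|+C\|z\|_2\qquad\forall\,z\in H^1(\Omega).\tag{4.2}$$

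*Let $v\in H^1(\Omega)$ be a sequence that converges in $L^2$ and has bounded total variation. Then, for fixed $a\in C_c^\infty(\Omega)$ and $k=1,2$,*

$$\limsup N^{-k}|(X^kf,av)|\le\limsup\int_\Omega|a||\nabla v|\,\mathrm dx.$$

*Proof.* We start from the Riesz–Boas interpolation formula [2, Chapter 11]: the measure

$$\frac4{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,\delta_{(l+1/2)\pi}$$

has total variation 1, and the integral of $\mathrm e^{\mathrm ist}$ against it is $\mathrm is$ for $|s|\le1$.

Fix $\sigma>0$. By dilation, we obtain a measure of total variation $1+\sigma$ with the same identity for $|s|\le1+\sigma$. Multiply it by the Fourier transform of an even probability density in $C_c^\infty(-\sigma,\sigma)$. The identity persists for $|s|\le1$, since convolution with an even density preserves linear functions. Let $\kappa$ be the $k$-th convolution power of the resulting measure. Then $|\kappa|$ has finite moments of all orders, and

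$$|\kappa|(\mathbb R)\le(1+\sigma)^k,\qquad\kappa(\mathbb R)=0,\qquad\int\mathrm e^{\mathrm ist}\,\mathrm d\kappa(t)=(\mathrm is)^k\quad(|s|\le1).$$

As a function of $\theta\in\mathbb R^d$, $f$ has frequencies at most $N$ along every line $\theta+t\ell$. Therefore

$$N^{-k}X^kf(\theta)=\int f(\theta+t\ell/N)\,\mathrm d\kappa(t).$$

Taking $z=f$ in (4.2) and using (3.1) gives $\|f\|_\infty\le CN^C$. Thus the part $|t|>\sqrt N$ of this integral tends to zero uniformly. Let $W=\prod_i\phi'(\theta_i)$, so that $\mathrm dx=W\mathrm d\theta$. We obtain

$$N^{-k}(X^kf,av)=(f,z)+o(1),$$

where

$$z=W^{-1}T(aWv),\qquad Th(\theta):=\int_{|t|\le\sqrt N}h(\theta-t\ell/N)\,\mathrm d\kappa(t).$$

The functions $z$ are supported in a fixed compact subset of $Q$. The operators $T$ are uniformly bounded on $L^2(\mathbb R^d)$, and they tend strongly to zero because $\kappa(\mathbb R)=0$. Since $v$ converges, $T(hv)\to0$ in $L^2$ for each fixed $h\in C_c^\infty(Q)$. Hence $\|z\|_2\to0$. With $\Lambda=\operatorname{diag}(1/\phi'(\theta_i))$, so that $\nabla=\Lambda\nabla_\theta$, we also get

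$$\|Dz\|=\int_Q|\Lambda\,T(aW\nabla_\theta v)|\,\mathrm d\theta+o(1).$$

Moving $\Lambda$ inside $T$ changes this by $O(N^{-1/2})\|Dv\|$. Consequently,

$$\|Dz\|\le(1+\sigma)^k\int_\Omega|a||\nabla v|\,\mathrm dx+o(1).$$

Apply (4.2) and let $\sigma\to0$. □

We transfer this inequality to $u^*$ by an inner variation. Such variations were used to study jump sets by Valkonen [17] and by Chambolle and Łasica [6].

**Lemma 4.2.** *Let $n$ be a bandwidth, $\lambda\ge\lambda_0>0$ and $\delta^2/\alpha\to0$, and suppose that $u^*\to u_0$ in $L^2$. Let $\chi\in C_c^\infty(\Omega)$, $0\le b\in C_c(\mathbb R)$ and $\Psi(t)=\int_0^tb^2$. Then $u^*\in H^1(\Omega)$ and*

$$\limsup\frac1{\lambda n^2}\int_\Omega\chi^2b(u^*)^2|Xu^*|^2\,\mathrm dx\le\int_\Omega\chi^2\,\mathrm d|D\Psi(u_0)|.\tag{4.3}$$

*Proof.* The inequality $E(u^*)\le E(u_0)$ gives

$$\frac1{2\alpha}\|Au^*-g\|_2^2+\|Du^*\|\le\|Du_0\|+o(1).$$

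Thus $\|Du^*\|\to\|Du_0\|$ by lower semicontinuity, and $F=A^*w$ with $\sqrt\alpha\|w\|_2\le C$. By (2.1) and (2.2), $F$ satisfies (4.2).

Fix $\varepsilon\in(0,1)$ and put $N=(1+\varepsilon)n$. By (B1), there is $f\in\Pi_N$ with $\|F-f\|_{C^1}\le2\omega(C+\|f\|_2)$. Hence, by (3.1),

$$\|f\|_2^2\le|(F,f)|+\|F-f\|_2\|f\|_2\le CN^C\|f\|_2+2\omega\|f\|_2^2.$$

It follows that $\|f\|_2\le CN^C$ and $\|F-f\|_{C^1}\to0$, so $f$ satisfies (4.2) as well. By Lemma 2.1, $u^*$ and $\xi^*$ belong to $H^1(\Omega)$.

Put $v=\Psi(u^*)$ and $Y=\chi X$, and let $\Phi_t$ be the flow of $Y$. By (2.1) and Lemma 2.2,

$$G(t):=(\xi^*,v\circ\Phi_t)\le\|D(v\circ\Phi_t)\|=\int_\Omega|M_t\nabla v|\,\mathrm dx,$$

with equality at $t=0$. Here $M_t(x)$ is a smooth matrix field that depends only on $Y$, and $M_0=I$. Therefore $G(t)+G(-t)-2G(0)\le Ct^2\|Dv\|$ for small $t$. A change of variables gives

$$G'(t)=\big((\xi^*\circ\Phi_{-t})\det D\Phi_{-t},\,Yv\big).$$

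Since $\xi^*\in H^1(\Omega)$, we may differentiate once more:

$$G''(0)=-(Y\xi^*+\xi^*\operatorname{div}Y,\,Yv)\le C.$$

Insert $\xi^*=F-u^*/\lambda$. The term $\lambda^{-1}(u^*\operatorname{div}Y,Yv)$ is bounded, because $b$ has compact support. Replacing $F$ by $f$ and integrating by parts, we obtain

$$\begin{aligned}\frac1\lambda\int_\Omega\chi^2b(u^*)^2|Xu^*|^2\,\mathrm dx&\le(Yf+f\operatorname{div}Y,Yv)+C\\&=-(X^2f,\chi^2v)+(Xf,a_1v)+(f,a_0v)+C\end{aligned}$$

with fixed $a_0,a_1\in C_c^\infty(\Omega)$. The second term is $O(N)$ by Lemma 4.1, and the third is $O(1)$ by (4.2). By Lemmas 4.1 and 2.2, the first is at most $N^2\big(\int\chi^2\,\mathrm d|D\Psi(u_0)|+o(1)\big)$. Divide by $n^2$ and let $\varepsilon\to0$. □

### 4.2 The Lower Bound

For $x\in J_0$, let $d_x(t):=\big(\min\{t-u^-(x),\,u^+(x)-t\}\big)_+$. Note that $\int_{\mathbb R}d_x^2\,\mathrm dt=[u_0]^3/12$.

**Lemma 4.3.** *Let $u_k\in H^1(\Omega)$ converge to $u_0$ in $L^2$, and let $\chi,b$ be as in Lemma 4.2. Then*

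$$\liminf\int_\Omega\chi^2|u_k-u_0|\,b(u_k)|Xu_k|\,\mathrm dx\ge\int_{J_0}\chi^2|X\cdot\nu|\Big(\int_{\mathbb R}b\,d_x\,\mathrm dt\Big)\mathrm d\mathcal H^{d-1}.\tag{4.4}$$

*Proof.* Pass to a subsequence that attains the lower limit and converges almost everywhere. Work in the coordinates $\theta$. On almost every line parallel to $\ell$, the $u_k$ are locally absolutely continuous and converge almost everywhere to $u_0$. On almost every such line, $u_0$ is also locally of bounded variation, its jumps are the intersections with $J_0$, and its one-sided limits there are $u^\pm$ [1, Theorem 3.108].

Fix such a line, finitely many jumps on it, and $\sigma>0$. Enclose these jumps in disjoint short intervals at whose endpoints $u_k$ converges to $u_0$. On the interval $I$ around a jump $x$, we may assume that $u_0$ is within $\sigma$ of the corresponding one-sided limit. Then $|u_k-u_0|\ge(d_x(u_k)-\sigma)_+$ on $I$, and substitution gives

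$$\liminf\int_I|u_k-u_0|\,b(u_k)|u_k'|\ge\int_{\mathbb R}b\,(d_x-\sigma)_+\,\mathrm dt.$$

Multiply by the minimum of $\chi^2W$ on $I$ and sum over the intervals. Then shrink the intervals, let $\sigma\to0$, and exhaust the jumps of the line.

Finally, integrate over the lines using Fatou's lemma and the area formula. This gives (4.4), because $W|\ell\cdot\nu_\theta|\,\mathrm d\mathcal H^{d-1}(\theta)=|X\cdot\nu|\,\mathrm d\mathcal H^{d-1}(x)$, where $\nu_\theta$ is the unit normal in the coordinates $\theta$. □

We now combine (4.3) and (4.4) by the device of Modica and Mortola [14].

**Theorem 4.1 (Lower bound).** *Let $u_0\in\mathcal X$, let $n$ be a bandwidth, and assume $\lambda\ge\lambda_0>0$ and $\delta^2/\alpha\to0$. Then*

$$\liminf\lambda n^2\|u^*-u_0\|_2^2\ge\mathcal I(u_0).$$

*Proof.* We may pass to a subsequence along which the lower limit is a finite limit. Then $u^*\to u_0$ in $L^2$. We may also assume that the measures $\lambda n^2|u^*-u_0|^2\mathrm dx$ converge weakly\* on $\Omega$ to a measure $\mu$. It suffices to prove $\mu(\Omega)\ge\mathcal I(u_0)$.

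Integrate the inequality

$$\lambda n^2|u^*-u_0|^2+\frac{b(u^*)^2|Xu^*|^2}{\lambda n^2}\ge2|u^*-u_0|\,b(u^*)|Xu^*|$$

against $\chi^2$, and use (4.3) and (4.4). Since $\chi$ is arbitrary, we obtain the inequality of measures

$$\mu+|D\Psi(u_0)|\ge2|X\cdot\nu|\Big(\int_{\mathbb R}b\,d_x\,\mathrm dt\Big)\mathcal H^{d-1}|_{J_0}.$$

By the chain rule [1, Theorem 3.96], the restriction of $|D\Psi(u_0)|$ to $J_0$ has density $\int_{u^-}^{u^+}b^2$. Hence the Radon–Nikodym density $\vartheta$ of $\mu$ with respect to $\mathcal H^{d-1}|_{J_0}$ satisfies

$$\vartheta(x)\ge\int_{u^-(x)}^{u^+(x)}\big(2|X\cdot\nu|\,b\,d_x-b^2\big)\,\mathrm dt.$$

For almost every $x\in J_0$, this holds simultaneously for countable dense sets of admissible $\ell$ and of nonnegative $b\in C_c(\mathbb R)$. Let $b$ tend uniformly to $|X(x)\cdot\nu|\,d_x$, and then use (4.1). This yields $\vartheta\ge\rho^2[u_0]^3/12$, and integration over $J_0$ completes the proof. □

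## 5 Error Analysis

We call $u_0$ *simple* if there is a nonempty compact $C^\infty$ hypersurface $\Gamma\subset\Omega$ without boundary such that $u_0$ is locally constant on $\Omega\setminus\Gamma$ and $J_0=\Gamma$. For $d=1$, the simple functions are the nonconstant step functions.

Near $\Gamma$ we use the coordinates $x=y+s\nu(y)$ with $y\in\Gamma$. Functions on $\Gamma$ are extended independently of $s$, and $j:=[u_0]$.

### 5.1 The Exact Error and the Edge Profile

**Theorem 5.1 (Exact asymptotics).** *Let $u_0$ be simple and let $n$ be a bandwidth. Assume $\lambda_0\le\lambda\le n^K$ for some $\lambda_0,K>0$, and $\lambda n\delta/\sqrt\alpha\to0$. Then*

$$\lambda n^2\|u^*-u_0\|_2^2\to\mathcal I(u_0).\tag{5.1}$$

*Moreover, define the ramp function*

$$u_{\rm r}:=u_0-\operatorname{sgn}(s)\Big(\frac j2-\frac{\lambda n^2|s|}{\rho(y,\nu)^2}\Big)_+$$

*near $\Gamma$, and $u_{\rm r}:=u_0$ elsewhere. Then $\|u^*-u_{\rm r}\|_2=o(\|u^*-u_0\|_2)$.*

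*Proof.* We construct a subgradient for Lemma 2.3 that oscillates across $\Gamma$ at almost the highest available frequency.

*Step 1: Construction.* Fix $\varepsilon\in(0,1/4)$. Choose a smooth function $\tilde\rho$ on $\Gamma$ with

$$(1+2\varepsilon)\rho(y,\nu)\le\tilde\rho\le(1+3\varepsilon)\rho(y,\nu),$$

and put $\varphi=s/\tilde\rho$. Write $\mathrm dx=a(y,s)\,\mathrm ds\,\mathrm d\mathcal H^{d-1}(y)$, where $a(y,0)=1$, and let $r=\int_0^sa(y,t)\,\mathrm dt$. Set $C_0=\max j/\lambda_0$.

Choose $s_0\le\varepsilon/C_0$ so small that the coordinates are valid on the compact tube $U=\{|s|\le s_0\}\subset\Omega$, and that on $U$

$$\rho(x,\nabla\varphi)<1-\varepsilon,\qquad(1-\varepsilon)r^2\le as^2,\qquad|r|\le2a|s|.\tag{5.2}$$

Let

$$M=\frac{(1-\varepsilon)^3\lambda n^2}{\tilde\rho^2},\qquad H=\int_0^{|r|}\min\{Mt,j/2\}\,\mathrm dt.$$

Take $\chi\in C_c^\infty(-s_0,s_0)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$ and $0\le\zeta(t)\le(1-t^2)_+$. Define

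$$q=(1-\varepsilon)\chi(s)\cos(n\varphi)+\varepsilon\zeta(n^{3/4}s)+\frac{\chi(s)H}{\lambda a},\qquad\xi=-\operatorname{div}(q\nabla s),\tag{5.3}$$

both extended by zero outside $U$.

*Step 2: $\xi\in\partial\mathrm{TV}(u_0)$.* The field $q\nabla s$ is Lipschitz, has compact support, and equals $\nu$ on $\Gamma$. Also $q\ge-1$. By (2.1), it suffices to prove $q\le1$. We have

$$1-q\ge(1-\varepsilon)\big(1-\chi\cos(n\varphi)\big)+\varepsilon\min\{1,n^{3/2}s^2\}-\frac H{\lambda a}.$$

If $(n\varphi)^2\le\varepsilon$, then by (5.2) the first term is at least

$$\frac{(1-\varepsilon)^2n^2s^2}{2\tilde\rho^2}\ge\frac{Mr^2}{2\lambda a}\ge\frac H{\lambda a}.$$

Otherwise $|s|\ge c/n$ for some $c>0$ independent of $n$. For large $n$, we then have

$$\frac H{\lambda a}\le\frac{j|r|}{2\lambda a}\le C_0|s|\le\varepsilon\min\{1,n^{3/2}s^2\}.$$

Thus $q\le1$ in both cases.

*Step 3: Approximation in $\Pi_{(1-\varepsilon)n}$.* Let $z=\operatorname{sgn}(r)(j/2-M|r|)_+$ in $U$, and $z=0$ elsewhere. For large $n$, $\chi=1$ on the support of $z$. Since $\operatorname{div}(a^{-1}\chi H\nabla s)=a^{-1}\partial_s(\chi H)$, we find

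$$\begin{aligned}u_0+\lambda\xi-z={}&\Big(u_0-\chi\frac j2\operatorname{sgn}s\Big)-\frac{\chi'}a\Big(\frac j2|r|-\frac{j^2}{8M}\Big)\\&-\lambda\varepsilon\operatorname{div}\big(\zeta(n^{3/4}s)\nabla s\big)-\lambda(1-\varepsilon)\operatorname{div}\big(\chi\cos(n\varphi)\nabla s\big).\end{aligned}\tag{5.4}$$

We estimate the cosine coefficients in $\theta$ of the right-hand side for $|m|_*>(1-\varepsilon)n$.

The first three terms are smooth and locally constant outside $U$. Their $C^k$ norms are $O(n^{K+1+3k/4})$. Their coefficients are therefore $O(n^{K+1+3k/4}|m|^{-k})$ for every $k$.

The last term equals $\lambda(b_1\cos n\varphi+nb_2\sin n\varphi)$, with fixed smooth $b_1,b_2$ supported in $U$. Its coefficients are oscillatory integrals with phases $\pm n\varphi-m'\cdot\theta$, where $m'$ arises from $m$ by sign changes. Since $|\nabla_\theta\varphi|_*=\rho(x,\nabla\varphi)$, the first inequality in (5.2) and compactness give

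$$|\pm n\nabla_\theta\varphi-m'|_*\ge c|m|_*\quad\text{on }U.$$

All derivatives of these phases are $O(|m|)$. Repeated integration by parts [11, Theorem 7.7.1] bounds the coefficients by $O(n^{K+1}|m|^{-k})$ for every $k$.

Summing over $m$, we see that (5.4) is uniformly within $O(n^{-\infty})$ of some $f\in\Pi_{(1-\varepsilon)n}$, and $\|f\|_2\le Cn^{K+1}$. By (B2), there is $w$ with

$$\|u_0+\lambda\xi-A^*w-z\|_2+\sqrt\alpha\|w\|_2=O(n^{-\infty}).$$

*Step 4: Conclusion.* Since $\mathrm dx=\mathrm dr\,\mathrm d\mathcal H^{d-1}(y)$,

$$\lambda n^2\|z\|_2^2=\lambda n^2\int_\Gamma\frac{j^3}{12M}\,\mathrm d\mathcal H^{d-1}\le\mathcal I(u_0)+C\varepsilon.$$

Here and in the rest of the proof, $C$ is independent of $\varepsilon$. Also,

$$\lambda n^2\frac{(\delta+\beta\|w\|_2)^2}{2\beta}\le\frac{\lambda^2n^2\delta^2}\alpha+n^2\alpha\|w\|_2^2\to0.$$

Lemma 2.3 now gives

$$\limsup\lambda n^2\big(\|u^*-u_0\|_2^2+\|u^*-u_0+z\|_2^2\big)\le\mathcal I(u_0)+C\varepsilon.$$

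Together with Theorem 4.1, this proves (5.1), and it shows that $\limsup\lambda n^2\|u^*-u_0+z\|_2^2\le C\varepsilon$. The substitution $t=\lambda n^2s$ gives $\limsup\lambda n^2\|u_0-z-u_{\rm r}\|_2^2\le C\varepsilon$. Since $\varepsilon$ is arbitrary, $\lambda n^2\|u^*-u_{\rm r}\|_2^2\to0$. □

### 5.2 The Best Error for a Fixed Ratio

The next theorem optimizes over all $\alpha>0$, including values too small for the noise condition of Theorem 4.1.

**Theorem 5.2.** *Let $A$ be the operator (1.4), fix $\lambda>0$, and take $\beta=\alpha/\lambda$. If $u_0$ is simple, then, as $\delta\to0$,*

$$\inf_{\alpha>0}\ \sup_{\|g-Au_0\|_2\le\delta}\|u^*-u_0\|_2^2=\frac{\mathcal I(u_0)+o(1)}\lambda\Big(\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Big)^2.\tag{5.5}$$

*The inequality "$\ge$" holds for every $u_0\in\mathcal X$.*

*Proof.* Let $n_\delta=\ln(1/\delta)/\ln\ln(1/\delta)$, and let $n$ be given by (1.5). For $\alpha=\delta^2\ln^2(1/\delta)$, we have $n/n_\delta\to1$ and $n\delta/\sqrt\alpha\to0$. Theorem 5.1 applies to every sequence of data satisfying (1.1), which proves "$\le$".

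For "$\ge$", we may assume $\mathcal I(u_0)>0$. Take any sequences $\delta\to0$ and $\alpha>0$. After passing to a subsequence, one of three cases occurs.

*(a) $\inf\alpha>0$.* Take $g=Au_0$. From $E(u^*)\le E(0)$ we get $\|Au^*-g\|_2\le\|g\|_2$, so $F$ is bounded in $H^1(\Omega)$. By Lemma 2.1, $\nabla u^*$ is bounded in $L^2$. Since $u_0\notin H^1(\Omega)$, the error stays away from zero.

*(b) $\alpha\to0$ and $\limsup n/n_\delta\le1$.* Apply Theorem 4.1 to the exact data $g=Au_0$.

*(c) $\alpha\to0$ and $n\ge(1+2\sigma)n_\delta$ for some $\sigma>0$.* Let $k=\lceil(1+\sigma)n_\delta\rceil$. By counting dimensions, there is $v\in\Pi_{k+1}$ with $\|v\|_2=1$ and $v\perp\gamma\Pi_k$. By (3.2) and self-adjointness,

$$\|Av\|_2\le C^k/k!=\delta^{1+\sigma+o(1)}\le\delta.$$

Take $g=A(u_0+v)$ and put $e=u^*-u_0-v$. Then $\|Ae\|_2^2\le2E(u_0+v)\le C\alpha n^C$ by (3.1). Since $v\in\Pi_{(1-\varepsilon)n}$ for a small fixed $\varepsilon$, (B2) provides $w$ with

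$$|(v,e)|\le\|w\|_2\|Ae\|_2+\|v-A^*w\|_2\|e\|_2=o(1)(1+\|e\|_2).$$

As $(v,e)=(v,u^*-u_0)-1$, we conclude that $\liminf\|u^*-u_0\|_2\ge1$. □

### 5.3 Further Analysis

We finally show that the slow rate (5.5) is not forced by the ill-posedness of (1.4). The proof uses a dual certificate with quadratic decay and a weighted total variation. Both ideas are taken from the case $\beta=0$; see [4, 10].

**Theorem 5.3.** *Let $A$ be the operator (1.4). Let $u_0$ be a nonconstant step function if $d=1$, or the characteristic function of a ball with closure in $\Omega$ if $d\ge2$. Then, for $0<\beta\le\alpha\le1$ and $\delta\le\alpha$,*

$$\|u^*-u_0\|_2^2\le C\Big(\frac\beta\alpha+\frac{\alpha^2}\beta\Big),\tag{5.6}$$

*with $C$ depending only on $u_0$ and $\eta$. In particular, if $\alpha=\delta$ and $\beta=\delta^{1+t}$ with fixed $0<t\le1/2$, then, for some $c>0$ and all small $\delta$,*

$$c\,\delta^{t/2}\,\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\le\|u^*-u_0\|_2\le C\delta^{t/2}.\tag{5.7}$$

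*Proof.* Let $\tau=\operatorname{dist}(\cdot,\Gamma)$, let $\Omega_i$ be the components of $\Omega\setminus\Gamma$, and fix a small $s_0>0$. For $v\in H^1(\Omega)$, let $\bar v$ equal, on each $\Omega_i$, the mean of $v$ over $\Omega_i\cap\{\tau>s_0\}$. Then

$$\int_\Omega\tau^k|v-\bar v|\,\mathrm dx\le C\int_\Omega\tau^{k+1}|\nabla v|\,\mathrm dx,\qquad k=0,1.\tag{5.8}$$

Indeed, apply the Poincaré and trace inequalities on $\Omega_i\cap\{\tau>s_0\}$, and along each normal to $\Gamma$ use

$$\int_0^{s_0}s^k|h|\,\mathrm ds\le s_0^{k+1}|h(s_0)|+\int_0^{s_0}s^{k+1}|h'|\,\mathrm ds.$$

Let $V$ be the space of restrictions to $\bar\Omega$ of smooth functions on $\mathbb R^d$, with the $C^1$ norm. If $d\ge2$, we require them to be radial about the center of the ball. Let $B$ be that ball, or $B=\Omega$ if $d=1$.

The functions $Aw$ with $w$ supported in $\bar B$, and radial if $d\ge2$, are dense in $V$. To see this, take a continuous functional on $V$ that annihilates them. Extend it to a compactly supported distribution, and average it over rotations if $d\ge2$. Its convolution with the Gaussian is analytic and vanishes on $B$, hence everywhere. By the Fourier transform, the distribution is zero. The same argument shows that $A$ is injective.

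With $\zeta$ as in (5.3), put $p_0=\zeta(s/s_0)\nabla s$. Then $|p_0|\le1-2c_1\tau^2$ for some $c_1>0$, and $F_0:=-\operatorname{div}p_0\in V$. Approximation from a dense subspace can match finitely many continuous linear functionals exactly. Hence there is $w$ such that $h=Aw-F_0$ vanishes on $\Gamma$, has zero mean on each $\Omega_i$, and is as small in $C^1$ as we wish. Since $|h|\le\|\nabla h\|_\infty\tau$, (5.8) lets us arrange $|(h,v)|\le c_1\int_\Omega\tau^2|\nabla v|$. Consequently,

$$(w,Au_0)=\|Du_0\|,\qquad(w,Av)\le\int_\Omega(1-c_1\tau^2)|\nabla v|\,\mathrm dx\quad\forall\,v\in H^1(\Omega).\tag{5.9}$$

By Lemma 2.1, $u^*\in H^1(\Omega)$. Put $e=u^*-u_0$, $R=\|Ae\|_2$ and $S=\int_\Omega\tau^2|\nabla u^*|$. Expanding $E(u^*)\le E(u_0)$ and using (5.9), we get

$$R^2+\beta\|e\|_2^2+\alpha S\le C(\alpha^2+\beta\|e\|_1).\tag{5.10}$$

Moreover, $\|Du^*\|\le E(u_0)/\alpha\le C$. Thus (5.8) and the Cauchy–Schwarz inequality give $\|u^*-\overline{u^*}\|_1\le C\sqrt S$.

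The operator $A$ is injective and bounded from $L^1$ to $L^2$, and $\overline{u^*}-u_0$ lies in a fixed finite-dimensional space. Hence

$$\|\overline{u^*}-u_0\|_1\le C\|A(\overline{u^*}-u_0)\|_2\le C(R+\sqrt S),$$

and so $\|e\|_1\le C(R+\sqrt S)$. Inserting this in (5.10) and applying Young's inequality yields $\beta\|e\|_2^2\le C(\alpha^2+\beta^2/\alpha)$, which is (5.6).

The upper bound in (5.7) follows from (5.6), and the lower bound from Theorem 4.1. □

**Remark 5.1.** The bound of [16, Theorem 5.5] on the squared iteration error after $N$ steps, on a mesh of size $h$, contains the term $\lambda^2/(h^2N^2)$. The edge error (1.7) is proportional to $1/\lambda$. Thus a larger quadratic weight improves that iteration bound at the price of wider edges.

## 6 Examples

**Example 6.1.** The first test problem of [16] uses the operator (1.4) and the characteristic function of $[0.2,0.4]\cup[0.6,0.8]$. Here

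$$\mathcal I(u_0)=\frac{0.16+0.24+0.24+0.16}{12}=\frac1{15}.$$

For $\alpha=\beta$, the best worst-case $L^2$ error is therefore asymptotic to $\ln\ln(1/\delta)/(\sqrt{15}\ln(1/\delta))$. The second test problem is the disc of radius $0.2$ centered at $(0.5,0.5)$, for which

$$\mathcal I(u_0)=\frac1{60}\int_0^{2\pi}\Big(|\cos t|\sqrt{\tfrac14-\tfrac1{25}\cos^2t}+|\sin t|\sqrt{\tfrac14-\tfrac1{25}\sin^2t}\Big)^2\mathrm dt\approx0.038.$$

In both problems, $(\alpha,\beta)=(\delta,\delta^{3/2})$ gives the error $O(\delta^{1/4})$. These are asymptotic statements about the continuous model. They do not conflict with the computations in [16], where $\alpha$ and the mesh are fixed.

**Example 6.2.** In case (T), fix $\lambda$ and a simple $u_0$. Let $u_n$ minimize $\frac12\|u\|_2^2+\lambda\|Du\|$ among all functions having the same projection onto $\Pi_n$ as $u_0$. This is the minimal solution of [16, Section 5.1] for truncated cosine data.

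For fixed $n$ and exact data, $u^*$ converges weakly to $u_n$ as $\alpha\to0$. The penalty of $u^*$ is at most that of $u_n$, and both of its terms are lower semicontinuous, so the convergence is strong in $L^2$. Choosing $\alpha\le\mathrm e^{-n}$ with $\|u^*-u_n\|_2\le\mathrm e^{-n}$, we obtain from Theorems 3.1 and 5.1 that

$$\|u_n-u_0\|_2^2=\frac{1+o(1)}{12\lambda n^2}\int_\Gamma[u_0]^3\,\mathrm d\mathcal H^{d-1}.$$

Thus the model resolves an edge to the width $[u_0]/(\lambda n^2)$, far below the shortest observed wavelength, but never exactly.

## 7 Conclusions

For Gaussian blurs and spectral truncations on the cube, we determined how the quadratic term of the $L^2$-TV model affects edges in the low noise regime with $\beta=O(\alpha)$. A Bernstein-type inequality gave a lower bound on the error for every exact solution in $L^2\cap BV$. For piecewise constant solutions with smooth interior interfaces, and $\alpha/\beta$ at most polynomial in the bandwidth, an oscillating subgradient showed that the constant is exact and that the edges become linear ramps. For the Gaussian integral operator, this gave the best possible error for a fixed ratio $\alpha/\beta$. The exact error for interfaces with corners or junctions, and for finitely smoothing operators, is not determined here.

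## References

[1] Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Clarendon Press, Oxford (2000)

[2] Boas, R.P.: Entire Functions. Academic Press, New York (1954)

[3] Burger, M., Osher, S.: Convergence rates of convex variational regularization. Inverse Problems **20**(5), 1411–1421 (2004)

[4] Candès, E.J., Fernandez-Granda, C.: Super-resolution from noisy data. J. Fourier Anal. Appl. **19**(6), 1229–1254 (2013)

[5] Caselles, V., Chambolle, A., Novaga, M.: The discontinuity set of solutions of the TV denoising problem and some extensions. Multiscale Model. Simul. **6**(3), 879–894 (2007)

[6] Chambolle, A., Łasica, M.: Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900

[7] Chavent, G., Kunisch, K.: Regularization of linear least squares problems by total bounded variation. ESAIM Control Optim. Calc. Var. **2**, 359–376 (1997)

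[8] De Castro, Y., Duval, V., Petit, R.: Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709

[9] Hofmann, B.: Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. Math. Methods Appl. Sci. **29**(3), 351–371 (2006)

[10] Holler, M., Wirth, B.: Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757

[11] Hörmander, L.: The Analysis of Linear Partial Differential Operators I, second edn. Springer, Berlin (1990)

[12] Iglesias, J.A., Mercier, G., Scherzer, O.: A note on convergence of solutions of total variation regularized linear inverse problems. Inverse Problems **34**(5), 055011 (2018)

[13] Lin, K., Santambrogio, F.: Existence of a solution of the TV Wasserstein gradient flow. arXiv:2601.22847

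[14] Modica, L., Mortola, S.: Un esempio di Γ-convergenza. Boll. Un. Mat. Ital. B (5) **14**, 285–299 (1977)

[15] Porretta, A.: On the regularity of the total variation minimizers. arXiv:1909.01695

[16] Tian, W.Y., Yuan, X.M.: An accelerated primal-dual iterative scheme for the $L^2$-TV regularized model of linear inverse problems. Inverse Problems **35**(3), 035002 (2019)

[17] Valkonen, T.: The jump set under geometric regularisation. Part 1: Basic technique and first-order denoising. arXiv:1407.1531
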